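\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\I}{\mathcal I}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\bS}{\mathbf S}
\newcommand{\bL}{\mathbf L}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{Portmanteau Tests for Long Seasonal Periods without a Short-Term Model:
Full Efficiency and a Sharp Limit on the Number of Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Portmanteau tests at seasonal lags lose their level when the short-term part of a model is misspecified. We determine when the seasonal part of a multi-seasonal ARMA model can be checked with no model for the short-term dynamics. The seasonal filter starts from zero initial values. It is driven by a fixed stationary noise of unknown law, with mean zero, bounded spectral density and finite Fisher information rate. The shortest period $S$ grows with the sample size $n$, and distinct seasonal lags move apart.

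Let $\delta$ be a Hellinger coefficient that measures the unconditional and conditional dependence of the noise across a gap. If $(n/S)\,\delta(\varepsilon S)\to0$ for every $\varepsilon>0$, we prove local asymptotic normality with a central sequence that does not depend on the law of the noise. For identified models this gives an estimator and a chi-squared portmanteau test that are asymptotically as efficient as the best procedures that know the whole law. No fourth moment is needed, and with boundedly many cycles no mixing rate is needed. The Ljung--Box statistic is efficient in this setting only for Gaussian white noise.

The restriction on the number of cycles is sharp. Consider the noises above with $\delta(x)=o(x^{-\lambda})$, where $\lambda\ge0$. A test that keeps its asymptotic level and has nontrivial power against $n^{-1/2}$ alternatives under each of them exists if and only if $n=O(S^{1+\lambda})$.
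\end{abstract}

\section{Introduction}

A portmanteau test asks whether a fitted model has left dependence in its residuals at a chosen set of lags. For high-frequency data, the lags of interest are often multiples of several long periods $S_1<\dots<S_{n_s}$, such as a day and a week. Grigoletto and Lisi (2026) study this problem for multi-seasonal ARMA (mSARMA) models, which can be written as
\begin{equation}\label{model}
\prod_{i=1}^{n_s}\Phi_i(B^{S_i})\,Y_t=\prod_{i=1}^{n_s}\Theta_i(B^{S_i})\,u_t .
\end{equation}
In their work $u_t$ is a correctly specified Gaussian ARMA process. They also show how much depends on this. In their Table 1, neglected short-term dependence raises the level of a $5\%$ seasonal test to between $12\%$ and $36\%$.

The short-term dynamics of high-frequency data are seldom linear or Gaussian, and a correct model for them is hard to obtain. We therefore treat the \emph{entire law of the process} $(u_t)$ as unknown. For fixed periods nothing can then be learned, since a seasonal factor can be absorbed into $u_t$. We let the shortest period $S=S_1$ grow with $n$, keep the law of the noise fixed, and address two questions.

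\begin{enumerate}
\item \emph{What does it cost not to know the short-term dynamics?} Asymptotically it costs nothing, provided the noise is nearly independent across a fraction of a period, in the sense of condition (N3) below. One procedure attains the efficiency bound of the model with known noise law, whatever that law is (Theorems 1 and 2).

\item \emph{How long must the period be?} If the dependence coefficient of the noise is $o(x^{-\lambda})$ at distance $x$, the answer is $n=O(S^{1+\lambda})$. Beyond this size, further data do not improve the detection rate of any test that is valid for all such noises (Theorem 3).
\end{enumerate}

These results assume that the noise has mean zero, a bounded spectral density and a finite Fisher information rate, that distinct seasonal lags move apart, and that the seasonal parameters are identified. All limits are pointwise in the law of the noise. The seasonal filter starts from zero initial values. Corollary 3 covers the stationary solution when the number of cycles of the longest period grows faster than $\log n$.

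Section 2 discusses earlier work. Section 3 defines the test and states its properties, including its use together with a short-term test. Section 4 gives the threshold on the period. Section 5 treats two examples and Section 6 concludes. The proofs are in the appendices.

\section{Literature review}

\subsection{Portmanteau tests with dependent errors}

The tests of Box and Pierce (1970) and Ljung and Box (1978) were carried over to seasonal lags by McLeod (1978), and to several periods by Grigoletto and Lisi (2026). These results assume independent innovations. Katayama (2008) removes the effect of estimation by a projection, which gives an exact chi-squared limit for a fixed number of lags. We use the same device.

At fixed lags, errors that are uncorrelated but dependent change the limit law (Romano and Thombs, 1996; Francq, Roy and Zako\"ian, 2005). At large lags matters are simpler. Wu (2009) showed that a sample autocovariance at a diverging lag has asymptotic variance $\sum_h\gamma_h^2$, where $\gamma_h$ are the autocovariances. Shao (2011) and Xiao and Wu (2014) obtained related results for a growing number of lags. These papers need at least four moments and a rate of decay for the dependence, and they do not give efficiency bounds.

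\subsection{Adaptive inference}

A procedure is adaptive if it performs asymptotically as well as if the nuisance parameter were known. Adaptation to an unknown error density was established by Stone (1975) and Bickel (1982). For ARMA models with independent innovations it is due to Kreiss (1987); see also Swensen (1985) and Drost, Klaassen and Werker (1997). There the unknown is a density on the real line and the dynamics are parametric. Hodgson (2000) allows conditional heterogeneity of unknown form, but adapts only to the marginal density. We know of no published result for ARMA-type parameters that adapts to the whole law of a dependent noise.

Several of our tools are borrowed. Estimating a score through integration by parts goes back to Beran (1974) and Cox (1985), and is now called score matching (Hyv\"arinen, 2005). Feng, Kao, Xu and Samworth (2024) use it in regression with independent errors. The Fisher information of dependent sequences appears in Carlen and Soffer (1991). Our constant $\I$ has the form of a constant in the Cram\'er--Rao bound for separating independent sources (Adal\i, Anderson and Fu, 2014). One-step estimation from a discretized initial value is Le Cam's method (van der Vaart, 1998, Section 5.7).

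\section{Adaptive portmanteau tests of goodness-of-fit}

We observe $Y=(Y_1,\dots,Y_n)^T$. From now on $B$ is the $n\times n$ lag matrix, so values before time 1 are set to zero. Let $\A$ be the space of real power series $a=\sum_\nu a_\nu z^\nu$ in $z_1,\dots,z_{n_s}$, without constant term, with norm $|a|_1=\sum|a_\nu|<\infty$. Put $\bS=(S_1,\dots,S_{n_s})$ and $a(B)=\sum a_\nu B^{\nu\cdot\bS}$. For $c\in\A$, let $P_c$ be the law of
\begin{equation}\label{group}
Y=e^{c(B)}u,\qquad u=(u_1,\dots,u_n)^T .
\end{equation}
Model \eqref{model} is the case $c=c_\beta=\sum_i\{\log\Theta_i(z_i)-\log\Phi_i(z_i)\}$, where $\beta\in\mathbb R^\eta$ collects the seasonal coefficients. Other elements of $\A$ describe omitted seasonal terms and interactions between periods. The periods depend on $n$ as follows.

\begin{itemize}
\item[(P)] $S\to\infty$ and $S_i/n\to\tau_i\in[0,1)$. For each $\nu\in\mathbb Z^{n_s}$, either $\nu\cdot\bS=0$ for all large $n$ or $|\nu\cdot\bS|\to\infty$.
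\end{itemize}

This allows nested periods such as $S_2=7S_1$, periods of different orders, and a bounded number of cycles $n/S$. Under (P), the form $\langle a,a'\rangle_n=n^{-1}\operatorname{tr}\{a(B)^Ta'(B)\}$ has a limit $\langle a,a'\rangle$, with seminorm $\|\cdot\|$. Monomials that give different lags are orthogonal, and $\|z^\nu\|^2=(1-\nu\cdot\tau)_+$.

For an interval $W$ of integers, write $u_W=(u_t)_{t\in W}$. Let $\mathcal L$ denote a law and let $H^2(\mu,\mu')=\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Define
\begin{equation}\label{delta}
\delta(x)=\sup\Big[E\,H^2\big(\mathcal L(u_V|u_U),\mathcal L(u_V)\big)
+E\,H^2\big(\mathcal L(u_V|u_U,u_G),\mathcal L(u_V|u_G)\big)\Big].
\end{equation}
The supremum is over adjacent finite intervals $U,G,V$, in this order, with $|G|\ge x$. The first term measures dependence across the gap $G$. The second measures the dependence that remains when the gap is observed. The conditions on the noise are these.

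\begin{itemize}
\item[(N1)] $(u_t)_{t\in\mathbb Z}$ is strictly stationary, with mean zero, variance $\gamma_0>0$ and bounded spectral density $f$. Its law does not depend on $n$.
\item[(N2)] Each $u_W$ has a density $p_W$ whose square root has a weak gradient in $L^2$, and $J=\sup_W4|W|^{-1}\int|\nabla\sqrt{p_W}|^2<\infty$.
\item[(N3)] $(n/S)\,\delta(\varepsilon S)\to0$ for every $\varepsilon>0$.
\end{itemize}

With boundedly many cycles, (N3) says only that $\delta(x)\to0$. For a Markov process of finite order, the second term in \eqref{delta} vanishes for large $x$ and the first is at most the coefficient of absolute regularity. Every absolutely regular Markov process therefore has $\delta(x)\to0$. If its coefficients decay geometrically, (N3) holds as soon as $S/\log n\to\infty$.

Lemma B shows that $-\partial\log p_W(u_W)/\partial u_t$ converges in $L^2$ as $W\uparrow\mathbb Z$. We call the limit $\psi_t$ the score of the noise. The process $(\psi_t)$ has a spectral density $f_\psi$. Frequency integrals are taken with respect to the uniform probability on the circle, so that $\gamma_0=\int f$. Set
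\begin{equation}\label{info}
\I=\int f\,f_\psi .
\end{equation}

The score is estimated block by block. Let $g_1,g_2,\dots$ list the functions $\cos(\sum_rq_rx_r)$ and $\sin(\sum_rq_rx_r)$, where $q$ runs over the finitely supported rational sequences on $\mathbb Z$. By inserting zero functions we arrange that in $g_i$ all $|q_r|\le i$, and $q_r=0$ for $|r|>i$. For a block $(x_1,\dots,x_m)$, put $D=\lfloor\log m\rfloor$. Let $\mathbf g_t=(g_i(x_{t+\cdot}))_{i\le D}$ for $D<t\le m-D$, and $\mathbf g_t=0$ otherwise. Define
\[
\hat\psi_t=\hat\theta^T\mathbf g_t,\qquad
\hat\theta=(\hat A+D^{-1}I)^{-1}\hat d,\qquad
\hat A=\frac1m\sum_t\mathbf g_t\mathbf g_t^T,\qquad
\hat d=\frac1m\sum_t\frac{\partial\mathbf g_t}{\partial x_t}.
\]
For $x\in\mathbb R^n$, split $\{1,\dots,n\}$ into intervals of lengths between $S/20$ and $S/5$ and apply this rule on each. This defines $\hat\psi(x)\in\mathbb R^n$. Our basic statistic is
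\begin{equation}\label{Delta}
\Delta_n(a;x)=n^{-1/2}\sum_{t=1}^n\hat\psi_t(x)\,(a(B)x)_t .
\end{equation}
It uses no knowledge of the noise.

\medskip\noindent{\bf Theorem 1.} {\it Assume (P) and (N1)--(N3). Let $c_n\in\A$ be arbitrary, let $a_n\to a$ in $\A$, and put $u=e^{-c_n(B)}Y$. Then, under $P_{c_n}$,
\[
\log\frac{dP_{c_n+a_n/\sqrt n}}{dP_{c_n}}=\Delta_n(a;u)-\tfrac12\I\|a\|^2+o_P(1),
\qquad \Delta_n(a;u)\dto\mathcal N(0,\I\|a\|^2).
\]
Moreover $1\le\I<\infty$, and $\I=1$ if and only if the noise is Gaussian.}
\medskip

Thus the same statistic is locally asymptotically sufficient under every admissible noise law. The difficulty in the proof is that the regressor $a(B)u$ is the past of the noise itself. Although it is nearly independent of the present, the likelihood also involves all the observations in between, so they cannot be discarded as in a blocking argument. In Appendix A we replace the likelihood by a ratio of products of densities on overlapping windows, and expand each product separately.

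\subsection{Tests for multi-seasonal and mixed residual dependence}

Choose distinct lags $\bL=(l_1,\dots,l_k)$ of the form $l_i=\nu_i\cdot\bS$, with fixed $\nu_i\in\mathbb N^{n_s}\setminus\{0\}$ and $\nu_i\cdot\tau<1$. The first few multiples of each period are the usual choice. The elements $\zeta_i=z^{\nu_i}/\|z^{\nu_i}\|$ are orthonormal. Let $\beta_0$ be the true parameter. Write $c_0=c_{\beta_0}$, and let $\dot c_j=\partial c_\beta/\partial\beta_j$ at $\beta_0$. Define
\[
\mathbf X=(\langle\zeta_i,\dot c_j\rangle),\qquad
\Gamma=(\langle\dot c_i,\dot c_j\rangle),\qquad
\mathbf M=I_k-\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T .
\]
We require the model to be identified.

\begin{itemize}
\item[(M)] $\beta_0$ is interior to a compact parameter set on which no $\Phi_i$ or $\Theta_i$ vanishes in the closed unit disc. On this set $\|e^{c_0-c_\beta}-1\|>0$ for $\beta\ne\beta_0$. The matrix $\mathbf X$ has rank $\eta<k$.
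\end{itemize}

The case $\eta=0$ is allowed, with $c_0=0$ and $\mathbf M=I_k$.

Let $\bar\beta$ be a minimizer of $|e^{-c_\beta(B)}Y|^2$, rounded to the grid $n^{-1/2}\mathbb Z^\eta$. Let $\hat u=e^{-c_{\bar\beta}(B)}Y$ be the residuals. Compute $\hat\Gamma$ and $\hat{\mathbf M}$ at $\bar\beta$, using $\langle\cdot,\cdot\rangle_n$. Put
\[
\hat\I=\frac{\Delta_n(z_1;\hat u)-\Delta_n(z_1;\hat u-n^{-1/2}B^S\hat u)}{1-S/n},
\qquad
\hat\beta=\bar\beta+\frac{\hat\Gamma^{-1}}{\hat\I\sqrt n}\Big(\Delta_n\big(\partial_jc_{\bar\beta};\hat u\big)\Big)_{j\le\eta}.
\]
The adaptive portmanteau statistic is
\begin{equation}\label{QA}
Q_A(\bL)=|\hat{\mathbf M}\mathbf r|^2,\qquad
r_i=\{\hat\I\,(n-l_i)\}^{-1/2}\sum_{t>l_i}\hat\psi_t(\hat u)\,\hat u_{t-l_i}.
\end{equation}
These quantities are defined with probability tending to one, and may be given any value otherwise.

\medskip\noindent{\bf Theorem 2.} {\it Assume (P), (N1)--(N3) and (M).
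\begin{enumerate}
\item[(a)] When the parameter is $\beta_n=\beta_0+h/\sqrt n$, we have $\sqrt n(\hat\beta-\beta_n)\dto\mathcal N(0,(\I\Gamma)^{-1})$. No regular estimator has a smaller limiting covariance, even if it uses the law of the noise.
\item[(b)] Let $a\in\A$ and $\mu=(\langle\zeta_i,a\rangle)_{i\le k}$. Under $P_{c_0+a/\sqrt n}$, $Q_A(\bL)$ converges to the noncentral law $\chi^2_{k-\eta}(\I|\mathbf M\mu|^2)$. In particular its null limit is $\chi^2_{k-\eta}$.
\item[(c)] Let $\mathcal H$ be the set of $a$ in the span of the $\zeta_i$ that are orthogonal to every $\dot c_j$. Let $\phi_n$ be any tests of asymptotic level $\alpha$ under $P_{c_0}$. They may use $\beta_0$ and the law of the noise. Then, for every $R>0$,
\[
\limsup_n\inf_{a\in\mathcal H,\ \|a\|=R}E_{c_0+a/\sqrt n}\,\phi_n
\le P\{\chi^2_{k-\eta}(\I R^2)>\chi^2_{k-\eta,1-\alpha}\}.
\]
The test based on $Q_A(\bL)$ attains this bound.
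\end{enumerate}}

We next compare $Q_A$ with the Ljung--Box statistic. Let $\hat\rho_l$ be the sample autocorrelations of $\hat u$. Let $Q_{LB}^\circ(\bL)$ be \eqref{QA} with $r_i$ replaced by $\{n(n+2)/(n-l_i)\}^{1/2}\hat\rho_{l_i}$. Put $\kappa=\sum_{h\in\mathbb Z}\gamma_h^2/\gamma_0^2$.

\medskip\noindent{\bf Corollary 1.} {\it Assume (P), (N1), (N3) and (M). Under $P_{c_0}$, $Q^\circ_{LB}(\bL)\dto\kappa\chi^2_{k-\eta}$. If (N2) also holds, the limit under $P_{c_0+a/\sqrt n}$ is $\kappa\chi^2_{k-\eta}(|\mathbf M\mu|^2/\kappa)$.}
\medskip

For uncorrelated noise $\kappa=1$, so the classical test is valid at long seasonal lags with only two moments. For correlated noise it always over-rejects. Even after division by the true $\kappa$, its efficiency relative to $Q_A$, measured by the ratio of noncentralities, is $1/(\kappa\I)$. This equals one only for Gaussian white noise.

Grigoletto and Lisi (2026) point out that separate short-term and seasonal tests have no clear overall level. Here the two are asymptotically independent.

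\medskip\noindent{\bf Corollary 2.} {\it Under the assumptions of Theorem 2, fix $m_0$. Suppose that the vector $\sqrt n(\hat\rho_j-\gamma_j/\gamma_0)_{j\le m_0}$ has a limit law when computed from $u$. Under $P_{c_0}$ it has the same limit when computed from $\hat u$, and it is asymptotically independent of $Q_A(\bL)$.}
\medskip

A short-term test of asymptotic level $\alpha_0$ based on this vector and a seasonal test of level $\alpha$ thus have overall level $1-(1-\alpha_0)(1-\alpha)$. The seasonal test keeps its level when the short-term hypothesis is false. Finally, the zero initial values can be dropped when there are enough cycles.

\medskip\noindent{\bf Corollary 3.} {\it In addition to the assumptions of Theorem 2, let $S_{n_s}\log n=o(n)$. Choose $n_0=o(n)$ with $n_0/(S_{n_s}\log n)\to\infty$, and restrict the sums over $t$ in \eqref{Delta} and in the least-squares criterion to $t>n_0$. Then Theorem 2, with $a$ a polynomial, also holds for the stationary solution, in which the filter acts on the whole past of the noise.}

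\section{Sensitivity to $S$ and $n$}

Condition (N3) limits the number of cycles. We now show that this limit applies to every test. It suffices to consider one period and the null hypothesis $c=0$. For $\lambda\ge0$, let $\mathcal U_\lambda$ be the class of noise laws that satisfy (N1), (N2) and $\delta(x)=o(x^{-\lambda})$. Put
\[
N=\min\{n,\lceil2S^{1+\lambda}\rceil\}.
\]

\noindent{\bf Theorem 3.} {\it Assume (P) with $n_s=1$, and let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] If $n=O(S^{1+\lambda})$, then (N3) holds for every law in $\mathcal U_\lambda$. For any $n$, compute $Q_A$ with $\bL=(S)$ from the first $N$ observations. Under $c=hz_1/\sqrt N$ and any law in $\mathcal U_\lambda$, it converges to $\chi^2_1(\I h^2(1-\tau'))$, where $\tau'=\lim S/N<1$.
\item[(b)] Let $\phi_n$ be any tests with $\limsup E_0\phi_n\le\alpha$ for every Gaussian law in $\mathcal U_\lambda$. Then there is one such law, not depending on $n$, for which
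\[
\limsup E_{\varepsilon_nz_1}\phi_n\le\alpha
\]
along every subsequence on which $\varepsilon_nS^{(1+\lambda)/2}\to0$.
\end{enumerate}
Consequently, for fixed $h\ne0$, tests with $\limsup E_0\phi_n\le\alpha<\liminf E_{hz_1/\sqrt n}\phi_n$ under every law in $\mathcal U_\lambda$ exist if and only if $n=O(S^{1+\lambda})$.}
\medskip

The effective sample size is therefore of order $\min(n,S^{1+\lambda})$. Up to the threshold, ignorance of the noise costs nothing. Beyond it, a seasonal coefficient of order $n^{-1/2}$ can be mistaken for a remote feature of the noise. When no rate is assumed for the dependence ($\lambda=0$), the guaranteed detection rate stops improving after a bounded number of cycles.

\section{An application to two classes of noise}

\paragraph{Neglected linear dependence.} Corollary 1 predicts the level of the seasonal Ljung--Box test when a short-term ARMA component is ignored. Table 1 sets these limits beside the simulated levels of Grigoletto and Lisi (2026, Table 1). They do not give the number of lags for that table. We take five, as in their other experiments, so that $k-\eta=4$. Their period is only 4 and their statistic is not projected, so the comparison is only an illustration.

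\begin{table}[h]
\centering
\begin{tabular}{lcccc}\hline
Neglected component & $\kappa$ & Limiting level & SAR(1) fit & SMA(1) fit\\\hline
MA(1), coefficient $0.5$ & 1.320 & 0.126 & 0.137 & 0.129\\
AR(1), coefficient $0.4$ & 1.381 & 0.143 & 0.153 & 0.146\\
$(1+0.4B)/(1-0.4B)$ & 1.936 & 0.298 & 0.316 & 0.309\\\hline
\end{tabular}
\caption{The limit $P(\kappa\chi^2_4>\chi^2_{4,0.95})$ and, in the last two columns, the levels simulated by Grigoletto and Lisi (2026).}
\end{table}

\paragraph{Conditional heteroskedasticity.} Let $u_t=\sigma_t\epsilon_t$ and $\sigma_t^2=1+\vartheta u_{t-1}^2$, where $0<\vartheta<1$ and the $\epsilon_t$ are independent standard normal. The stationary solution is an uncorrelated Markov process with variance $1/(1-\vartheta)$. It is geometrically absolutely regular (Carrasco and Chen, 2002), so (N3) holds if $S/\log n\to\infty$. Its fourth moment is infinite when $3\vartheta^2\ge1$. Differentiating the log-density gives
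\[
\psi_t=\frac{\epsilon_t}{\sigma_t}+\frac{\vartheta u_t}{\sigma_{t+1}^2}(1-\epsilon_{t+1}^2).
\]
Both coefficients are bounded. At the left end of an interval the first term is replaced by its conditional mean given $u_t$, and at the right end the second term is absent. Hence (N2) holds. The two terms are orthogonal, so $\I\ge E\sigma_t^{-2}/(1-\vartheta)$.

Now $\sigma_t^2=\sum_{j\ge0}\vartheta^j\epsilon_{t-1}^2\cdots\epsilon_{t-j}^2$ is at most the same series with $\vartheta=1$, which converges almost surely because $E\log\epsilon_t^2<0$. Hence $E\sigma_t^{-2}$ is bounded below uniformly in $\vartheta$. The Ljung--Box test has the correct limiting level here, but its relative efficiency is $O(1-\vartheta)$.

\section{Concluding remarks}

Under conditions (P), (N1)--(N3) and (M), the seasonal part of an mSARMA model can be estimated and checked without modelling the short-term dynamics, with no asymptotic loss. Theorem 3 shows that the restriction on the number of cycles cannot be relaxed over the classes $\mathcal U_\lambda$.

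The results are asymptotic and we report no simulations. The score estimator was chosen to keep the proof short, and we make no claim about its behaviour in small samples. Theorems 1 and 2 use only two of its properties: it is local, and it satisfies \eqref{psihat}. Any estimator with these properties can replace it. We have not treated unbounded spectral densities, or stationary initial values with boundedly many cycles. We also do not know whether the second term in \eqref{delta} can be omitted.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Adal\i, T., Anderson, M. and Fu, G.-S. (2014). Diversity in independent component and vector analyses. \emph{IEEE Signal Process. Mag.} 31(3), 18--33.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \emph{Ann. Statist.} 2, 63--74.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.

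Box, G. E. P. and Pierce, D. A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65, 1509--1526.

Carlen, E. A. and Soffer, A. (1991). Entropy production by block variable summation and central limit theorems. \emph{Comm. Math. Phys.} 140, 339--371.

Carrasco, M. and Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. \emph{Econometric Theory} 18, 17--39.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. \emph{Ann. Inst. Statist. Math.} 37, 271--288.

Drost, F. C., Klaassen, C. A. J. and Werker, B. J. M. (1997). Adaptive estimation in time-series models. \emph{Ann. Statist.} 25, 786--817.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

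Francq, C., Roy, R. and Zako\"ian, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors. \emph{J. Amer. Statist. Assoc.} 100, 532--544.

Grigoletto, M. and Lisi, F. (2026). Portmanteau goodness-of-fit tests in the presence of simple, mixed, and multiple seasonal autocorrelation. arXiv:2609.32381.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hodgson, D. J. (2000). Unconditional pseudo-maximum likelihood and adaptive estimation in the presence of conditional heterogeneity of unknown form. \emph{Econometric Rev.} 19, 175--206.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Katayama, N. (2008). An improvement of the portmanteau statistic. \emph{J. Time Ser. Anal.} 29, 359--370.

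Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

Ljung, G. M. and Box, G. E. P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65, 297--303.

McLeod, A. I. (1978). On the distribution of residual autocorrelations in Box--Jenkins models. \emph{J. Roy. Statist. Soc. B} 40, 296--302.

Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. \emph{J. Amer. Statist. Assoc.} 91, 590--600.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27, 312--343.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{J. Multivariate Anal.} 16, 54--70.

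van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wu, W. B. (2009). An asymptotic theory for sample covariances of Bernoulli shifts. \emph{Stochastic Process. Appl.} 119, 453--467.

Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24, 577--599.

\endgroup

\section*{Appendix A}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Conditions (P), (N1) and (N3) are in force. Condition (N2) is used only where densities or scores appear. By (N3) and a diagonal argument, there are integers $b=b_n$ with
\[
b\to\infty,\qquad b=o(S),\qquad (n/b)\,\delta(b)\to0 .
\]
Total variation is at most $\sqrt2\,H$, so the noise is absolutely regular. In particular it is ergodic, and the fields $\F_t=\sigma(u_s:s\le t)$ have trivial intersection.

A \emph{functional} is a square-integrable process of the form $F_t=F(u_{t+\cdot})$. Write $F_t^W=E(F_t|u_W)$ for $t\in W$. By martingale convergence,
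\begin{equation}\label{local}
|W|^{-1}\sum_{t\in W}E(F_t-F_t^W)^2\to0\qquad\text{as }|W|\to\infty .
\end{equation}
The operator norm of $a(B)$ is at most $|a|_1$. Hence
\begin{equation}\label{cov}
E\,ww^T\le\|f\|_\infty|a|_1^2\,I\qquad\text{for }w=a(B)u .
\end{equation}
Call a functional $g$ \emph{simple} if it is bounded and, for some $r\ge1$, $g_t$ is $\F_{t+r}$-measurable and $E(g_t|\F_{t-r})=0$.

\paragraph{Lemma A.} {\it Every centred functional $F$ is an $L^2$ limit of simple functionals $g$. It has a spectral density $f_F$, and $f_g\to f_F$ in $L^1$. Moreover,}
\begin{equation}\label{lln}
\sup_{l\in\mathbb Z}\ \max_{j\le m}\ E\Big|\sum_{t=1}^j(u_tu_{t+l}-\gamma_l)\Big|=o(m).
\end{equation}

\begin{proof}
Approximate $F_0$ by a bounded function $g^\circ$ of finitely many coordinates. For large $r$, $g^\circ-E(g^\circ|\F_{-r})$ is simple, and it tends to $g^\circ-Eg^\circ$ as $r\to\infty$. A simple functional has finitely many nonzero autocovariances, so it has a spectral density. Convergence in $L^2$ implies convergence of the spectral measures in total variation. This proves the first two statements.

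It now suffices to prove \eqref{lln} for $l\ge0$, with a simple $g$ in place of $u$. For the finitely many $l<2r$ use the ergodic theorem. For $l\ge2r$, the product $g_tg_{t+l}$ is bounded, $\F_{t+l+r}$-measurable, and has mean zero given $\F_{t+l-r}$. The sum therefore has variance $O(m)$, uniformly in $l$.
\end{proof}

Since $\gamma_l\to0$ as $|l|\to\infty$, \eqref{lln} and (P) give, for fixed $\nu,\nu'$,
\begin{equation}\label{gram}
n^{-1}(B^{\nu\cdot\bS}u)^TB^{\nu'\cdot\bS}u\to\gamma_0\langle z^\nu,z^{\nu'}\rangle\quad\text{in }L^1 .
\end{equation}

\paragraph{Lemma B.} {\it There is a centred functional $\psi$ with $E\psi_0^2=J$ and $\psi^W_t=-\partial_t\log p_W(u_W)$. Its estimator satisfies}
\begin{equation}\label{psihat}
n^{-1}\sum_{t=1}^nE\{\hat\psi_t(u)-\psi_t\}^2\to0 .
\end{equation}
{\it Also $1\le\I<\infty$, with $\I=1$ exactly for Gaussian noise.}

\begin{proof}
Put $q=\sqrt{p_W}$, and define $\psi^W=-2\nabla q/q$ where $q>0$ and $\psi^W=0$ elsewhere. Since $\nabla q=0$ almost everywhere on $\{q=0\}$, we have $\nabla q=-\frac12\psi^Wq$ almost everywhere. For bounded smooth $\varphi$ with bounded gradient, integration by parts gives
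\begin{equation}\label{ibp}
E\,\psi_t^W\varphi(u_W)=E\,\partial_t\varphi(u_W).
\end{equation}
Hence $\psi_t^W=E(\psi_t^{W'}|u_W)$ for $W\subset W'$. It follows that $\psi_0^{[-r,r]}$ is a martingale in $r$, and that $(m-2r)E(\psi_0^{[-r,r]})^2\le E|\psi^{[1,m]}|^2\le mJ$ for all $m$. The martingale thus has an $L^2$ limit $\psi_0$ with $E\psi_0^2\le J$. Jensen's inequality gives the reverse inequality, and $\varphi=1$ gives $E\psi_0=0$.

Next consider one block, of length $m$. Each coordinate enters at most $2D+1$ terms of $\hat A$ and $\hat d$, and $(\hat A+D^{-1}I)^{-1}$ has norm at most $D$. Therefore $|\hat\theta|\le D^{O(1)}$ and $|\partial_t\hat\theta|\le D^{O(1)}/m$. Applying \eqref{ibp} to $\varphi=\hat\psi_t$ gives $m^{-1}\sum_tE\psi_t\hat\psi_t=E\hat\theta^T\hat d+o(1)$. So
\[
m^{-1}\sum_tE(\hat\psi_t-\psi_t)^2=J-E(2\hat\theta^T\hat d-\hat\theta^T\hat A\hat\theta)+o(1).
\]
By the definition of $\hat\theta$, the last bracket is at least $2\theta^T\hat d-\theta^T\hat A\theta-|\theta|^2/D$ for every $\theta$. Fix a finite combination $g=\sum\theta_ig_i$. The mean of this lower bound tends to $2E\partial_0g-Eg^2=J-E(\psi_0-g)^2$. Such $g$ are dense in $L^2$, by uniqueness of characteristic functions. This proves \eqref{psihat}.

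Clearly $\I\le J\|f\|_\infty$. Truncation in \eqref{ibp} gives $E\psi_tu_s=1\{t=s\}$. The cross-spectral density of $u$ and $\psi$ is thus 1, and $ff_\psi\ge1$ almost everywhere. For Gaussian noise, $\psi_0$ lies in the closed linear span of the $u_t$, and equality holds.

Conversely, suppose that $ff_\psi=1$. Let $f_K$ be the Fej\'er means of $f$, and let $Z_K=\sum_h(1-|h|/K)_+\gamma_h\psi_h$. Then $E(u_0-Z_K)^2=\int f_K^2f_\psi-\gamma_0\to0$. By \eqref{ibp}, $Eu_s\varphi=\sum_t\gamma_{t-s}E\partial_t\varphi$. With $\varphi=\exp(i\sum_t\xi_tu_t)$, this is the differential equation of the Gaussian characteristic function.
\end{proof}

The next lemma is standard (Jacod and Shiryaev, 2003, Chapter V).

\paragraph{Lemma C.} {\it For each $n$, let $P$ be the law of a finite sequence of random vectors, with successive conditional laws $P_j$. Let $P'$ be built in the same way from kernels $P_j'$. If $\sum_jE_PH^2(P_j,P'_j)\to0$, then $P-P'\to0$ in total variation.}

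\begin{proof}
Put $R_j=(dP_j'/dP_j)^{1/2}-1$, using the absolutely continuous part. Under $P$, given the past, $R_j$ has mean $-H^2(P_j,P'_j)$ and second moment at most $2H^2(P_j,P_j')$. Hence $\sum R_j$ and $\sum R_j^2$ tend to zero in $L^1(P)$. So $dP'/dP=\prod(1+R_j)^2\to1$ in $P$-probability, which implies the claim.
\end{proof}

\paragraph{Separated families.} Call a family of intervals $W\subset[1,n]$ \emph{separated} if each has length at most $4S/5$ and at least $b$ points lie between any two. Let $\mathcal G_W=\sigma(u_s:1\le s<\min W-b)$. For large $n$, the vector $(a(B)u)_W$ is $\mathcal G_W$-measurable for every $a\in\A$. So is $u_{W'}$ for every earlier member $W'$ of the family.

Generate $u$ in the following order: the coordinates before $\min W_1-b$; then $u_{W_1}$; then the remaining coordinates before $\min W_2-b$; then $u_{W_2}$; and so on. Replace the conditional law of each $u_W$ by its marginal law, keep the other conditional laws, and call the result $P^*$. Each replacement contributes at most $\delta(b)$ to the sum in Lemma C. Hence $P^*$ is within $o(1)$ of the true law in total variation.

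Let $E^*$ denote integration over $u_W$ with its marginal law, the $\mathcal G_W$-measurable arguments being held fixed. Under $P^*$ this is conditional expectation given $\mathcal G_W$. We may thus apply martingale theorems under $P^*$, and check their conditions in probability under the true law. Their conclusions in probability or in law then hold under the true law too. The symbol $E$ always refers to the true law.

In particular, let $X_W$ be Hilbert-valued functions of $u_W$ and of $\mathcal G_W$-measurable variables, and put $v=\sum_WEE^*|X_W|^2$. Stop the sum just before $\sum E^*|X_W|^2$ exceeds $Kv$. By Markov's inequality this happens with probability at most $1/K+o(1)$. Chebyshev's inequality for the stopped sum gives
\begin{equation}\label{lenglart}
P\Big\{\Big|\sum_W(X_W-E^*X_W)\Big|>K\sqrt v\Big\}\le2/K+o(1).
\end{equation}
The same stopping shows that $\sum_W|X_W|^2=O_P(v)$.

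\paragraph{Lemma D.} {\it For $t\le n$, let $F_{n,t}$ be a function of the $u_s$ with $1\le s\le n$ and $|s-t|\le S/5$. Let $a^{(1)},a^{(2)},\ldots\in\A$, possibly depending on $n$. Then}
\[
\sum_j\big\{n^{-1/2}F_n^Ta^{(j)}(B)u\big\}^2=O_P\Big(n^{-1}E|F_n|^2\sum_j|a^{(j)}|_1^2\Big).
\]

\begin{proof}
For the deterministic part $EF_n$ this follows from \eqref{cov}. Suppose then that $EF_n=0$. Cut $[1,n]$ into intervals $V$ of length $\lfloor S/5\rfloor$, the last possibly shorter. Enlarge each by $\lfloor S/5\rfloor$ on both sides, within $[1,n]$, to get $W$. Taking every fourth $W$ gives four separated families. Let $X_W$ have coordinates $n^{-1/2}\sum_{t\in V}F_{n,t}(a^{(j)}(B)u)_t$. Then $E^*X_W=0$. By \eqref{cov},
\[
EE^*|X_W|^2\le\|f\|_\infty\,n^{-1}\sum_{t\in V}EF_{n,t}^2\,\sum_j|a^{(j)}|_1^2 .
\]
Now apply \eqref{lenglart}.
\end{proof}

In the next two lemmas $a_n\to a$ in $\A$ and $w=a_n(B)u$. Let $\varrho_t$ be the squared norm of row $t$ of $a(B)$. Then $\varrho_t\le|a|_1^2$ and $n^{-1}\sum_t\varrho_t\to\|a\|^2$.

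Put $\ell=\lceil\sqrt{bS}\rceil$. Fix a partition of $[1,n]$ into successive intervals $C_1,G_1,C_2,G_2,\dots$, ending with one of the $C_j$, such that $|G_j|=b$ and $\ell\le|C_j|\le3\ell$. The $G_j$ contain $o(n)$ points in all.

\paragraph{Lemma E.} {\it Let $F$ be a centred functional and $\sigma_F^2=\int ff_F$. For an interval $W\subset[1,n]$ of length $m\in[b,4S/5]$, put $\xi_W=m^{-1/2}\sum_{t\in W}F_t^Ww_t$. Then}
\begin{gather}
\lim_{K\to\infty}\limsup_n\sup_WEE^*\,\xi_W^21\{|\xi_W|>K\}=0,\label{ui}\\
\sup_WE\Big|E^*\xi_W^2-\sigma_F^2\,m^{-1}\sum_{t\in W}\varrho_t\Big|\to0.\label{var}
\end{gather}
{\it Consequently,}
\begin{equation}\label{clt}
\Delta_n(a;u)\dto\mathcal N(0,\I\|a\|^2),\qquad
n^{-1/2}u^Ta(B)u\dto\mathcal N(0,\kappa\gamma_0^2\|a\|^2).
\end{equation}

\begin{proof}
Realize $E^*$ by evaluating $F^W$ on an independent copy of the whole noise. Let $\xi_W^g$ be $\xi_W$ with $F_t^W$ replaced by a simple functional $g_t$ of that copy. By \eqref{local} and \eqref{cov},
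\[
EE^*(\xi_W-\xi^g_W)^2\le C\,E(F_0-g_0)^2+o(1),
\]
uniformly in $W$. By Lemma A, it suffices to prove \eqref{ui} and \eqref{var} for $\xi^g_W$ and $\sigma_g^2$.

Put $V_W=|w_W|^2/m$. It is bounded by a constant times a weighted average of the $u_s^2$, so the $V_W$ are uniformly integrable. Given $w$, the variable $\xi_W^g$ is a sum of $2r$ martingales, one for each residue of $t$ modulo $2r$. Burkholder's inequality gives $E^*(\xi_W^g)^4\le CV_W^2$. Hence, for any $K'$,
\[
EE^*(\xi_W^g)^21\{|\xi^g_W|>K\}\le C\,EV_W1\{V_W>K'\}+CK'^2/K^2 ,
\]
which proves \eqref{ui}.

Let $\gamma_h^g$ be the autocovariances of $g$. Then
\[
E^*(\xi_W^g)^2=\sum_{|h|<2r}\gamma_h^g\ m^{-1}\sum_{t,\,t+h\in W}w_tw_{t+h}.
\]
By approximation in $|\cdot|_1$ we may take $a_n=a$ to be a polynomial. After merging equal lags, $w_t=\sum_la_lu_{t-l}1\{t>l\}$ and $\varrho_t=\sum_la_l^21\{t>l\}$. The differences between distinct lags diverge, by (P). By \eqref{lln}, the inner average is therefore $\gamma_hm^{-1}\sum_{t\in W}\varrho_t+o(1)$ in $L^1$, uniformly in $W$. Since $\sum_h\gamma_h^g\gamma_h=\sigma_g^2$, this proves \eqref{var}.

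The $C_j$ form a separated family. Under $P^*$, the variables $(|C_j|/n)^{1/2}\xi_{C_j}$ are martingale differences. They satisfy the conditional Lindeberg condition by \eqref{ui}, because $\ell=o(n)$. By \eqref{var}, the sum of their conditional variances tends to $\sigma_F^2\|a\|^2$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) shows that their sum tends to $\mathcal N(0,\sigma_F^2\|a\|^2)$. Take $a_n=a$, and $F=\psi$ or $F=u$. By Lemma D, \eqref{local} and \eqref{psihat}, the sum differs by $o_P(1)$ from the corresponding statistic in \eqref{clt}.
\end{proof}

Both statistics in \eqref{clt} are linear in $a$, so each limit holds jointly for finitely many $a$.

\paragraph{Lemma F.} {\it Put $v=w/\sqrt n$, $\Lambda_W=p_W(u_W-v_W)/p_W(u_W)$ and $Z_W=(\psi^W)^Tv_W$. For a separated family with lengths between $b$ and $5\ell$,}
\[
\sum_W\log\Lambda_W=\sum_WZ_W-\frac{\I}{2n}\sum_W\sum_{t\in W}\varrho_t+o_P(1).
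\]

\begin{proof}
Fix $W$, with $m=|W|$ and $q=\sqrt{p_W}$. For given $w$, regard $\xi=\xi_W$ (with $F=\psi$) and $Z_W=\sqrt{m/n}\,\xi$ as functions on $\mathbb R^W$. Let $T_s\varphi=\varphi(\cdot-sv_W)$, and let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm. For $0\le s\le1$,
\begin{equation}\label{shift}
T_sq-q=\tfrac12\sqrt{m/n}\int_0^sT_y(\xi q)\,dy .
\end{equation}
In particular $E\|T_sq-q\|_2^2\le Cm/n\to0$. We claim that
\begin{equation}\label{cont}
\sup_{W,\,s}E\|T_s(\xi q)-\xi q\|_2^2\to0 .
\end{equation}

Take a finite combination $g$ of the $g_i$ that is close to $\psi_0$ in $L^2$. Let $\xi^g=m^{-1/2}\sum g_tw_t$, summed over those $t\in W$ for which $g_t$ depends only on coordinates in $W$. Let $\chi$ be $\xi^g$ truncated at $\pm K$. Given $\varepsilon>0$, by \eqref{local}, \eqref{cov} and \eqref{ui} we can choose $g$ and $K$ so that $E\|(\xi-\chi)q\|_2^2<\varepsilon$ for all $W$ and large $n$. Now
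\[
\|T_s(\chi q)-\chi q\|_2\le\sup|T_s\chi-\chi|+K\|T_sq-q\|_2 .
\]
Since $g$ is Lipschitz in finitely many coordinates, $\sup|T_s\chi-\chi|\le\min\{2K,\,C_g\sqrt{m/n}\,V_W\}$. Both terms thus tend to zero in mean square, uniformly. As $T_s$ is an isometry, \eqref{cont} follows.

Since $\sum_W|W|\le n$, \eqref{shift} and \eqref{cont} yield
\begin{equation}\label{dqm}
\sum_WE\|T_1q-q-\tfrac12Z_Wq\|_2^2\to0 .
\end{equation}
The rest is Le Cam's expansion, in the martingale form used by Swensen (1985). Put $s_n^2=\sum_WE^*Z_W^2$ and $R_W=\sqrt{\Lambda_W}-1$. By \eqref{ui} the $Z_W$ satisfy the conditional Lindeberg condition. Hence $\max|Z_W|=o_P(1)$ and $\sum Z_W^2=s_n^2+o_P(1)$ (Hall and Heyde, 1980, Theorem 2.23). Also $E^*Z_W=0$ and $E^*R_W=-\frac12\|T_1q-q\|_2^2$, so \eqref{dqm} gives $\sum E^*R_W=-s_n^2/8+o_P(1)$.

Apply \eqref{lenglart} and the remark after it to $X_W=R_W-Z_W/2$, using \eqref{dqm}. We obtain $\max|R_W|=o_P(1)$ and
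\[
\sum R_W=\tfrac12\sum Z_W-\tfrac18s_n^2+o_P(1),\qquad\sum R_W^2=\tfrac14s_n^2+o_P(1).
\]
Therefore $\sum\log\Lambda_W=2\sum R_W-\sum R_W^2+o_P(1)=\sum Z_W-\frac12s_n^2+o_P(1)$. Finally, \eqref{var} gives the value of $s_n^2$.
\end{proof}

\paragraph{Proof of Theorem 1.} The limit law and the statements on $\I$ are in Lemmas E and B. It remains to expand the likelihood ratio. Write $p=p_{[1,n]}$. The matrices $e^{c(B)}$ commute and have determinant one. The ratio is therefore $p(u-v)/p(u)$, where
\[
u-v=e^{-a_n(B)/\sqrt n}u,\qquad v=n^{-1/2}a_n'(B)u,\qquad a_n'=\sqrt n(1-e^{-a_n/\sqrt n})\to a .
\]

\emph{Step 1 (overlapping windows).} Let $W_j=G_{j-1}\cup C_j\cup G_j$, omitting the undefined $G$ at either end. Define the density
\[
\tilde p=p_{W_1}\prod_{j\ge2}\frac{p_{W_j}}{p_{G_{j-1}}},
\]
with an arbitrary conditional density where a denominator vanishes. It is obtained from $p$ by conditioning each $u_{C_j\cup G_j}$ on $u_{G_{j-1}}$ instead of the whole past. By the second term of \eqref{delta} and Lemma C, $\int|\tilde p-p|\to0$.

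\emph{Step 2 (expansion for $\tilde p$).} The $W_j$ with $j$ odd, the $W_j$ with $j$ even, and the $G_j$ form three separated families. Apply Lemma F to each, adding the first two expansions and subtracting the third. Each $t$ is then counted exactly once, so
\[
\log\frac{\tilde p(u-v)}{\tilde p(u)}=\tilde\psi^Tv-\tfrac12\I\|a\|^2+o_P(1),\qquad
\tilde\psi_t=\sum_{W_j\ni t}\psi_t^{W_j}-\sum_{G_j\ni t}\psi_t^{G_j}.
\]
By \eqref{local} and \eqref{psihat}, $n^{-1}E|\tilde\psi-\hat\psi(u)|^2\to0$. Lemma D, applied to this difference and then to $a_n'-a$, gives $\tilde\psi^Tv=\Delta_n(a;u)+o_P(1)$.

\emph{Step 3 (return to $p$).} The map $u\mapsto u-v$ preserves Lebesgue measure. Hence
\[
E\frac{|\tilde p(u-v)-p(u-v)|}{p(u)}\le\int|\tilde p-p|\to0 .
\]
Likewise $\tilde p(u)/p(u)\to1$ in probability. The logarithm in Step 2 is bounded in probability, so it differs from $\log\{p(u-v)/p(u)\}$ by $o_P(1)$. \qed

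\section*{Appendix B}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

\paragraph{Proof of Theorem 2.} Steps 1 to 3 are under $P_{c_0}$, with $u=e^{-c_0(B)}Y$.

\emph{Step 1 (the initial estimator).} Put $\pi_\beta=e^{c_0-c_\beta}-1$ and $d_\beta=|\beta-\beta_0|$. This rational function is analytic and $O(d_\beta)$ on a fixed polydisc of radius greater than one. Its coefficients thus satisfy $|\pi_{\beta,\nu}|\le Cd_\beta r^{|\nu|}$ for some $r<1$. Bessel's inequality gives $\Gamma\ge\mathbf X^T\mathbf X>0$. Together with (M) and compactness, this gives $\|\pi_\beta\|\ge d_\beta/C$. Now
\[
n^{-1}|e^{-c_\beta(B)}Y|^2-n^{-1}|u|^2=2n^{-1}u^T\pi_\beta(B)u+n^{-1}|\pi_\beta(B)u|^2 .
\]
Apply Lemma D with $F_n=u$ and $a^{(\nu)}=r^{|\nu|/2}z^\nu$. By the Cauchy--Schwarz inequality, the first term on the right is $d_\beta\,O_P(n^{-1/2})$, uniformly in $\beta$. By \eqref{gram} and dominated convergence, the second is $\gamma_0\|\pi_\beta\|^2+d_\beta^2\,o_P(1)$, also uniformly. At a minimizer the left side is at most zero. Hence $\bar h=\sqrt n(\bar\beta-\beta_0)$ is bounded in probability. This step does not use (N2).

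\emph{Step 2 (linearity).} Let $a_n\to a$ and $a_n'\to a'$ be deterministic. By Theorem 1 and Le Cam's first lemma, the laws $P_{c_0}$, $P_{c_0+a_n/\sqrt n}$ and $P_{c_0+(a_n+a')/\sqrt n}$ are mutually contiguous. Expand the three log-likelihood ratios between them by Theorem 1. One is the sum of the other two, and this gives
\begin{equation}\label{lin}
\Delta_n\big(a_n';e^{-a_n(B)/\sqrt n}u\big)=\Delta_n(a';u)-\I\langle a,a'\rangle+o_P(1).
\end{equation}
Here the replacement of $a'$ by $a_n'$ on the left is justified by Lemma D under $P_{c_0+a_n/\sqrt n}$, and contiguity.

\emph{Step 3 (expansions).} On a bounded set, $\bar h$ has boundedly many possible values. So \eqref{lin} may be used with $\hat u$ in place of $e^{-a_n(B)/\sqrt n}u$, and $a=\sum_j\bar h_j\dot c_j$. For $\hat u-n^{-1/2}B^S\hat u$ it holds with $a+z_1$ in place of $a$. Hence $\hat\I\to\I$ in probability, and
\begin{align*}
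\sqrt n(\hat\beta-\beta_0)&=(\I\Gamma)^{-1}\big(\Delta_n(\dot c_j;u)\big)_j+o_P(1),\\
\mathbf r&=\I^{-1/2}\big(\Delta_n(\zeta_i;u)\big)_i-\I^{1/2}\mathbf X\bar h+o_P(1).
\end{align*}

\emph{Conclusion.} We have $\hat{\mathbf M}\to\mathbf M$ and $\mathbf M\mathbf X=0$. The limit laws in (a) and (b) follow from \eqref{clt} and Le Cam's third lemma. They also hold along convergent sequences $a_n$, and hence uniformly on the sphere in (c). The bound in (a) is the convolution theorem (van der Vaart, 1998, Chapter 8), applied with the noise law fixed.

For (c), the experiments indexed by $\mathcal H$ converge to the Gaussian shift $\mathcal N(\sqrt\I\,y,I_{k-\eta})$, where $y$ is the vector of orthonormal coordinates of $a$. Every subsequential limit of power functions is the power function of a level $\alpha$ test in this experiment (van der Vaart, 1998, Theorem 15.1). By the Neyman--Pearson lemma, the chi-squared test maximizes the average power over the sphere $|y|=R$. Its power is constant there, which proves the bound. \qed

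\paragraph{Proof of Corollary 1.} Let $x=e^{a_n(B)/\sqrt n}u$ with $a_n\to a'$. Expanding the exponential and using \eqref{lln} and \eqref{gram}, we get $n^{-1}|x|^2\to\gamma_0$ and
\[
n^{-1/2}x^TB^{l_i}x=n^{-1/2}u^TB^{l_i}u+\gamma_0\langle a',z^{\nu_i}\rangle+o_P(1).
\]
Under $P_{c_0+a/\sqrt n}$ the residuals have this form, with $u$ the true noise and $a'=a-\sum_j\bar h_j\dot c_j$. The vector $\bar h$ is bounded in probability by Step 1, together with contiguity if $a\neq0$. By \eqref{clt}, the projected vector of scaled autocorrelations tends to $\mathcal N(\mathbf M\mu,\kappa\mathbf M)$. \qed

\paragraph{Proof of Corollary 2.} Let $T_n(x)$ be the stated vector computed from $x$. For $x$ as in the last proof and fixed $j\ge0$, the cross terms in $x^TB^jx$ involve only diverging lags. By \eqref{lln}, $n^{-1/2}(x^TB^jx-u^TB^ju)=o_P(1)$, and so $T_n(x)=T_n(u)+o_P(1)$. This proves the first claim. It also shows that $T_n(e^{-c_0(B)}Y)$ has the same limit under every $P_{c_0+a/\sqrt n}$.

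Let $(T,\Delta)$ be a subsequential limit of $(T_n(u),(\Delta_n(\zeta_i;u))_i)$ under $P_{c_0}$. For bounded continuous $\varphi$ and $\mu\in\mathbb R^k$, the third lemma gives
\[
E\,\varphi(T)\exp(\mu^T\Delta-\tfrac12\I|\mu|^2)=E\,\varphi(T).
\]
By uniqueness of Laplace transforms, $E(\varphi(T)|\Delta)$ is constant. So $T$ and $\Delta$ are independent, and the limit of $Q_A$ is a function of $\Delta$. \qed

\paragraph{Proof of Corollary 3.} All the filters involved have coefficients $O(r^{|\nu|})$ for some $r<1$, uniformly in $\beta$. Call a quantity negligible if it is $O(n^{-K})$ in $L^2$ for every $K$. Build the stationary series and the series \eqref{group} from the same noise. For $t>n_0/2$, their residuals and filtered residuals differ by negligible amounts, uniformly in $\beta$. The map $\hat\psi_t$ is local, and it and its partial derivatives are bounded by $(\log n)^{O(1)}$. The restricted criterion and statistics therefore differ by $o_P(n^{-1})$ between the two series. For the series \eqref{group}, the restriction to $t>n_0$ leaves Step 1 unchanged. It alters $\Delta_n$ by $o_P(1)$, by Lemma D and contiguity. This gives the limit laws.

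For the bounds, let $B$ act on the $n+n_0$ times in $(-n_0,n]$. The stationary sample equals the last $n$ coordinates of $e^{c(B)}(u+y)$, where $y$ is negligible and $\F_{-n_0}$-measurable. By approximation, \eqref{ibp} with $\psi_t$ in place of $\psi_t^W$ extends to functions that also depend on $y$. For smooth $\varphi$ with bounded gradient and $|\varphi|\le1$,
\[
\Big|\frac d{ds}E\varphi(u+sy)\Big|=\Big|\sum_tE\,\psi_ty_t\,\varphi(u+sy)\Big|\le\sum_t(J\,Ey_t^2)^{1/2}\to0 .
\]
Up to $o(1)$ in total variation, the stationary sample is thus part of a sample from \eqref{group} of size $n+n_0\sim n$. The bounds for that sample apply. \qed

\paragraph{Proof of Theorem 3.} (a) If $n=O(S^{1+\lambda})$, then $(n/S)\delta(\varepsilon S)=O(S^\lambda)\,o(S^{-\lambda})\to0$. The first $N$ observations follow \eqref{group} with sample size $N=O(S^{1+\lambda})$, and $S/N$ has a limit below one. Theorem 2(b) with $\eta=0$ gives the stated limit.

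(b) \emph{Step 1 (a space of Gaussian noises).} For a real sequence $(x_l)_{l\in\mathbb Z}$, put
\[
\|x\|_*=\sum_l|x_l|+\Big(\sum_l|l|^{1+\lambda}x_l^2\Big)^{1/2}.
\]
Young's inequality gives $\|x*y\|_*\le C\|x\|_*\|y\|_*$, so products and exponentials of series of finite norm have finite norm. Let $\mathcal C$ be the Banach space of series $\chi(z)=\sum_{l\ge1}\chi_lz^l$ of finite norm. To $\chi\in\mathcal C$ associate the Gaussian noise with spectral density $f=|e^\chi|^2$. This density is bounded above and away from zero, so (N1) and (N2) hold. The autocovariances $\gamma_l$ and the coefficients $\pi_l$ of $e^{-\chi}$ satisfy $\sum_{l\ge1}l^{1+\lambda}(\gamma_l^2+\pi_l^2)<\infty$.

Squared Hellinger distance is at most Kullback--Leibler divergence. The two terms in \eqref{delta} are therefore at most the mutual informations $I(u_U;u_V)$ and $I(u_U;u_V|u_G)$. The first equals $-\frac12\sum\log(1-r_i^2)$, where the canonical correlations $r_i$ satisfy
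\[
\sum r_i^2\le(\inf f)^{-2}\sum_{l>x}l\gamma_l^2 .
\]
For the second, let $\sigma_j^2$ be the error variance of prediction from $j$ past values. The innovation variance is one. Truncating the autoregressive representation gives $1\le\sigma_j^2\le1+\|f\|_\infty\sum_{l>j}\pi_l^2$. By the chain rule,
\[
I(u_U;u_V|u_G)\le\tfrac12\sum_{j\ge x}\log\sigma_j^2\le\tfrac12\|f\|_\infty\sum_{l>x}l\pi_l^2 .
\]
Both bounds are $o(x^{-\lambda})$, so the noise belongs to $\mathcal U_\lambda$.

\emph{Step 2 (Baire's theorem).} Let $\alpha_n(\chi)$ be the rejection probability of $\phi_n$ when $c=0$ and the noise is associated with $\chi$. It is continuous in $\chi$. For each $j\ge1$, the closed sets
\[
\{\chi:\alpha_n(\chi)\le\alpha+1/j\ \text{ for all }n\ge m\},\qquad m=1,2,\dots,
\]
cover $\mathcal C$. By Baire's theorem, the union of their interiors is open and dense. By the same theorem, some $\chi$ belongs to this union for every $j$. For this $\chi$, we have $\limsup\alpha_n(\chi_n)\le\alpha$ along any subsequence on which $\chi_n\to\chi$. This applies to $\chi_n=\chi+\varepsilon_nz^S$, since $\|\chi_n-\chi\|_*=|\varepsilon_n|(1+S^{(1+\lambda)/2})$.

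\emph{Step 3 (comparison with the alternative).} Let $u$ be the noise associated with $\chi$. A sample from the noise associated with $\chi_n$ can be written as $e^{\varepsilon_nB^S}u+K_nu^-$, where $u^-=(u_t)_{t\le0}$. The squared Frobenius norm of $K_n$ is at most
\[
\sum_{j\ge1}jS\,\varepsilon_n^{2j}/j!^2=O(S\varepsilon_n^2)\to0 .
\]
Since $f$ is bounded, the covariance matrices of this sample and of $e^{\varepsilon_nB^S}u$ differ by $o(1)$ in Frobenius norm. Their eigenvalues are bounded away from zero. The two Gaussian laws are therefore within $o(1)$ in total variation. Hence $E_{\varepsilon_nz_1}\phi_n=\alpha_n(\chi_n)+o(1)$, which proves (b).

For the last assertion, Theorem 2(b) supplies the tests when $n=O(S^{1+\lambda})$. Otherwise $\varepsilon_n=h/\sqrt n$ satisfies the condition in (b) along a subsequence. \qed

\end{document}
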